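# How many solutions are needed to discover symmetry in a differential equation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven symmetry analysis seeks the Lie symmetries of an unknown differential equation. It observes only solutions, and a typical solution has no symmetry. This work determines when solutions nevertheless reveal the symmetries of the equation, without a model for it. Let $d$ be the number of independent variables, and let $c$ be the number of differential invariants of a candidate Lie algebra in the jet variables of the equation. We consider scalar analytic equations of order at least two, including elliptic and evolution equations. A false candidate is refuted by one random solution if $c\le d$, and by finitely many if $c\le 2d$. Both thresholds are sharp for local data. Under the same thresholds, the symmetry algebra can be recovered exactly from a continuum of candidates. For $c\le d$ the recovery is a rank test, which converges at the rate of the numerical derivatives. For example, one explicit solution of the heat equation with no affine symmetry determines all six affine symmetry generators of the equation.

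## 1 Introduction

The Lie symmetries of a differential equation map solutions to solutions. They are used to reduce equations, to construct exact solutions and to constrain learned models [14, 15, 21]. When the equation is known, they are computed from a linear invariance condition. When it is unknown, they must be inferred from observed solutions.

However, a symmetry usually carries an observed solution to one that was not observed. Some methods fill this gap by first fitting an equation, with a neural network [7] or by sparse regression [11]. Others work with samples of the equation manifold in jet space [6]. Kreider, Harlim and Huang [10] dispense with the model. They prolong scattered solution data by Generalized Moving Least Squares (GMLS) and compute the generators tangent to the prolonged data as a nullspace. As they point out, these are symmetries of the data. From the heat kernel they obtain one of the six generators of the heat equation in their ansatz, and a generic solution would give none. We ask whether the missing symmetries are absent from the data, or only from the nullspace.

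Known identifiability results do not settle this. Scholl, Bacho, Boche and Kutyniok [17] show that a solution determines a smooth equation only if it densely samples the arguments of that equation. They also give a Jacobian criterion for analytic equations. The sample counts in [3, 13] concern symmetries of the sampled set itself, and those in [19] concern discrete-time dynamics in a prescribed model class.

In this work we answer the question for a broad class of scalar equations. We say that data *refute* a Lie algebra if no smooth equation of maximal rank admits the algebra and fits the data. Suppose that a false candidate has $c$ differential invariants and that there are $d$ independent variables. Theorem 4.1 gives the following counts, in which the lower bounds are for local data.

| Invariants | Random solutions needed to refute the candidate |
|---|---|
| $c\le d$ | one |
| $d<c\le 2d$ | at least two, and finitely many |
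| $c>2d$ | no finite number suffices |

Theorems 4.2 and 4.3 treat a continuum of candidates at once, and so recover an unknown symmetry algebra in the first two regimes. Theorem 5.1 bounds the error for scattered data. One generic solution suffices for the heat, Burgers, porous medium and minimal surface equations. Finitely many suffice for the Korteweg–de Vries and Fisher equations.

The proofs study the signature of a solution, which is its image under the invariants, as in Cartan's equivalence method [4]. The number $2d$ comes from the dimension count of embedding theory [16, 20]. That count is not automatic here, because a signature can be perturbed only through solutions of the equation. Indeed, the first row of the table fails for the wave equation in two variables. The main step is to show that solutions supply enough perturbations.

We describe the setting in §2 and the rank test in §3. Identifiability is proved in §4 and convergence in §5. Examples follow in §6 and a discussion in §7. The Appendix contains a genericity lemma.

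## 2 Lie group theory for solution data

### 2.1 Equations and solutions

Let $u$ be a scalar function of $x\in\mathbb R^d$, $d\ge2$, and write $u_J=\partial^Ju$ for $J=(j_1,\dots,j_d)$. Fix $p\ge2$ and a list $z=(z',z_D)\in\mathbb R^D$ of distinct variables among the $x_i$ and the $u_J$ with $|J|\le p$, where $z_D=\partial_1^pu$. The list may be the whole $p$-jet, or only the variables that may enter the equation. The unknown equation is
$$
\Delta(z)=z_D-F(z')=0, \tag{1}
$$
where $F$ is real analytic on a connected open set $\Omega$. Put $M=\Omega\times\mathbb R$ and $\mathcal E=\{\Delta=0\}\subset M$. The following assumption is in force throughout.

**Assumption 2.1.** One of the following holds.

(a) At each point of $\mathcal E$, the symbol $\sigma(\zeta)=\sum_{|J|=p}(\partial\Delta/\partial u_J)\zeta^J$ has no real linear factor.

(b) With $t=x_2$, the only derivative in $\Delta$ that involves $t$ is $u_t$, and $\partial\Delta/\partial u_t$ never vanishes.

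Case (a) includes elliptic equations, and wave equations in at least two space dimensions. Case (b) covers evolution equations.

For a solution $u$, let $z_u(x)\in\mathcal E$ be its prolongation and let $T=\nabla z_u$ be the $D\times d$ Jacobian matrix. For $k\ge p$, the $k$-jets $j^ku(x)$ of solutions form a connected analytic manifold $\mathcal E_k$. Its coordinates are $x$ and the $u_J$ with $|J|\le k$ and $j_1<p$. By the Cauchy–Kovalevskaya theorem, every point of $\mathcal E_k$ is the jet of an analytic solution.

**Definition 2.1.** Let $\mathcal X\subset\mathbb R^d$ and $\Lambda$ be closed Euclidean balls. A family of solutions $u_\theta(x)$, analytic near $\mathcal X\times\Lambda$, is *complete* if $(x,\theta)\mapsto j^{p+1}u_\theta(x)$ is a submersion into $\mathcal E_{p+1}$. *Random solutions* are members $u_{\theta_1},u_{\theta_2},\dots$ of such a family, observed on $\mathcal X$, with the $\theta_i$ independent and uniform on $\Lambda$.

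Locally, every analytic solution belongs to a complete family: add polynomials with coefficients $\theta$ to its Cauchy data.

**Remark 1.** As in [10], one observation may itself depend on continuously varying constants. We then count these constants among the $d$ independent variables and omit them from $z$. This preserves Assumption 2.1.

### 2.2 Compatible symmetries

A *Lie algebra* will mean a finite-dimensional Lie algebra of analytic vector fields on $M$. A field $X$ is a *symmetry* if $X[\Delta]=0$ on $\mathcal E$. For prolonged point generators this is the usual invariance condition [14, Chapter 2]. A Lie algebra is *spurious* if it contains a field that is not a symmetry.

Write $\mathfrak h(z)=\{X(z):X\in\mathfrak h\}$ and
$$
c(\mathfrak h)=D-\max_{z\in M}\dim\mathfrak h(z).
$$
Near a point where the maximum is attained, the Frobenius theorem gives analytic *invariants* $I=(I_1,\dots,I_c)$ with $\ker\nabla I=\mathfrak h(z)$.

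**Definition 2.2.** Fix an open set $U\subset M$ containing the prolonged data. A Lie algebra $\mathfrak h$ is *compatible* with the data if some $\tilde\Delta\in C^\infty(U)$ vanishes on them and satisfies
$$
\nabla\tilde\Delta\ne0\quad\text{and}\quad X[\tilde\Delta]=0\ \text{ for all }X\in\mathfrak h,\qquad\text{wherever }\tilde\Delta=0 .
$$
Otherwise the data *refute* $\mathfrak h$.

A compatible algebra cannot be excluded without further assumptions, since the data could have come from $\tilde\Delta=0$. An algebra of symmetries is always compatible.

**Example 2.1.** On the full second jet space of $u(t,x)$, where $D=8$, the generators
$$
\partial_t,\quad\partial_x,\quad\partial_u,\quad x\partial_u,\quad u\partial_u,\quad 2t\partial_t+x\partial_x \tag{2}
$$
have the two invariants $u_t/u_{xx}$ and $u_{tx}^2/(u_{xx}u_{tt})$. Along a typical function these sweep out an open set of the plane, which refutes (2). Along a solution of the heat equation they stay on a line, whether or not that solution has any symmetry.

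## 3 Numerical approximation

### 3.1 A rank test

Let $X_1,\dots,X_r$ span $\mathfrak h$, and define
$$
B_{\mathfrak h}=\begin{bmatrix}T&X_1(z)&\cdots&X_r(z)\end{bmatrix}\in\mathbb R^{D\times(d+r)} .
$$
This is an analytic function on $\mathcal E_{p+1}$. If $\mathfrak h$ is compatible, then $\nabla\tilde\Delta$ annihilates every column. Hence
$$
\operatorname{rank}B_{\mathfrak h}<D\quad\text{at every data point.} \tag{3}
$$

Now fix an ansatz $V$, that is, a $K$-dimensional inner product space of analytic vector fields on $M$. Let $\mathfrak g$ be the space of symmetries in $V$. Let the columns of $L(z)\in\mathbb R^{D\times K}$ be an orthonormal basis of $V$, and write an orthonormal basis of $\mathfrak h\subset V$ as $LH$.

If $T$ has rank $d$ and $S$ is a basis of the normal space of the data, the pointwise matrix of [10] is $P=L^\top S$. We have
$$
\operatorname{rank}B_{\mathfrak h}=d+\operatorname{rank}H^\top P .
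$$
The nullspace method asks that $H^\top P$ vanish. Condition (3) asks only that its columns be dependent. The rank of $H^\top P$ is Ovsiannikov's defect of invariance [15], applied to the prolonged solution.

Let $\mathcal F$ be the finite-dimensional space of functions on $\mathcal E_{p+1}$ spanned by the $D\times D$ minors of $[\,T\ \ L\,]$. By the Cauchy–Binet formula, it contains the $D\times D$ minors of $B_{\mathfrak h}$ for every $\mathfrak h\subset V$.

**Definition 3.1.** A $C^{p+1}$ solution $u$ on $\mathcal X$ is *faithful* if no nonzero element of $\mathcal F$ vanishes identically along $u$.

Lemma A.1 shows that generic solutions are faithful. It is enough that one finite jet of $u$, at one point, avoid a proper analytic subset.

### 3.2 Approximation from scattered data

For subspaces of $V$ with orthogonal projections $\Pi$, put $\operatorname{dist}(\mathfrak h,\mathfrak g)=\|\Pi_{\mathfrak h}-\Pi_{\mathfrak g}\|_2$. When the dimensions agree, this is $\|\sin\boldsymbol\Theta\|_2$ for the principal angles $\boldsymbol\Theta$. Otherwise it is $1$.

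**Definition 3.2.** Suppose that $\mathfrak g$ is a Lie algebra and that $\dim\mathfrak g(z)\ge D-c_0$ at some point of $\mathcal E$. A *candidate set of level $c_0$* is a compact set $\mathcal H$ of Lie algebras $\mathfrak h\subset V$ with $c(\mathfrak h)\le c_0$ that contains $\mathfrak g$. A *rival* is a member $\mathfrak h\ne\mathfrak g$ with $\dim\mathfrak h\ge\dim\mathfrak g$.

Every rival is spurious. To construct a candidate set, fix $z_*\in M$ and $\kappa>0$, and take all Lie algebras in $V$ for which $L(z_*)H$ has at least $D-c_0$ singular values $\ge\kappa$. This set contains $\mathfrak g$ for almost every $z_*$ and all small $\kappa$.

**Algorithm 1.** The inputs are samples $(x_i,u(x_i))_{i=1}^N$ of one solution, a candidate set $\mathcal H$ of level $d$, and an accuracy $\delta>0$.

1. Estimate the derivatives of $u$ up to order $p+1$ at each $x_i$, for instance by GMLS.
2. Form the resulting approximations $\tilde B_{\mathfrak h}(x_i)$, using orthonormal bases. Put $\operatorname{res}(\mathfrak h)=\max_i s_D(\tilde B_{\mathfrak h}(x_i))$, where $s_D$ is the $D$th largest singular value.
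3. Among the candidates with $\operatorname{res}(\mathfrak h)\le\sqrt\delta$, keep those of largest dimension. Return one of these, $\tilde{\mathfrak g}$, with least residual.

## 4 Identifiability analysis

We first show that the linearized equation has enough solutions to put signatures in general position. We then deduce the thresholds for one candidate, and finally treat all candidates at once.

### 4.1 The linearized equation

We recall a standard fact from the theory of matrix spaces of bounded rank [2, 5].

**Lemma 4.1.** *Let $G(\epsilon)$ be a smooth matrix function with $\operatorname{rank}G(\epsilon)\le\operatorname{rank}G(0)$ for small $\epsilon$. If $b^\top G(0)=0$ and $G(0)v=0$, then $b^\top G'(0)v=0$.*

*Proof.* Choose bases in which $G(0)=\operatorname{diag}(\mathrm{Id},0)$. The Schur complement $G_{22}-G_{21}G_{11}^{-1}G_{12}$ vanishes, so $G_{22}=O(\epsilon^2)$. ∎

Fix an analytic solution $u$, and let $\mathcal L=\sum_J(\partial\Delta/\partial u_J)(z_u)\,\partial^J$. Let $\mathcal N_x$ be the space of analytic germs $\phi$ at $x$ with $\mathcal L\phi=0$. Each such $\phi$ equals $\partial_\epsilon u_\epsilon|_{\epsilon=0}$ for an analytic family of solutions with $u_0=u$. To obtain it, solve (1) with the Cauchy data of $u+\epsilon\phi$.

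Call $\partial^J$ *free* if $j_1<p$ in case (a), and if $j_2=0$ in case (b). If both cases hold, fix one. Any finitely many free derivatives of $\phi\in\mathcal N_x$ can be prescribed at $x$. In case (a) this is the Cauchy–Kovalevskaya theorem. In case (b), solving for $\phi_t$ gives a formal power series solution with the prescribed values. Its $k$-jet is determined by its derivatives with $j_1<p$ and $|J|\le k$, so it is also the $k$-jet of an analytic solution.

All operators below are linear, with analytic coefficients. For an operator $A$, let $A|_x$ be the functional $\phi\mapsto A\phi(x)$ on $\mathcal N_x$. Using $\mathcal L\phi=0$, we can replace $A$ by a *reduced* operator, which contains only free derivatives. Thus $A|_x$ is a unique combination of free derivatives. Its *order* is the highest order that occurs.

**Lemma 4.2.** *Let $A$ be reduced and of order at most $k$ near $x$, and suppose that $A|_x$ has order $k$. Then $(\partial_vA)|_x$ has order greater than $k$ for every nonzero $v\in\mathbb R^d$. Here $\partial_vA$ is the operator $\phi\mapsto\partial_v(A\phi)$.*

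*Proof.* Let $a(\zeta)\ne0$ be the symbol of degree $k$ of $A$ at $x$.

In case (a), the part of order $k+1$ of $(\partial_vA)|_x$ is the remainder of $(v\cdot\zeta)a$ on division by $\sigma$, which is monic in $\zeta_1$. Suppose that this remainder vanishes. Since $v\cdot\zeta$ is prime and does not divide $\sigma$, it follows that $\sigma$ divides $a$. This is impossible, because $a$ has degree less than $p$ in $\zeta_1$.

In case (b), the equation expresses $\phi_t$ by a reduced operator of order $p$ with symbol $\beta\ne0$. If $v_2\ne0$, the leading symbol of $(\partial_vA)|_x$ is $v_2a\beta$, of degree $k+p>k+1$. If $v_2=0$, it is $(v\cdot\zeta)a$. ∎

**Lemma 4.3.** *Let $A=(A_1,\dots,A_q)$, with $1\le q\le d$, be operators whose functionals $A_a|_x$ are linearly independent at each point of a nonempty open set. Then there are a point $x$ in this set and $\phi\in\mathcal N_x$ such that $A\phi(x)=0$ and $\nabla(A\phi)(x)$ has rank $q$.*

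*Proof.* The conclusion is unchanged when $A$ is multiplied by an invertible analytic matrix. List the free derivatives by nondecreasing order. After Gaussian elimination on a smaller open set, we may assume that
$$
A_a=\partial^{J_a}+\text{earlier free derivatives},
$$
where $J_1,\dots,J_q$ are strictly increasing in the list.

Fix $x$ in that set, and put $\mathcal N^0=\{\phi\in\mathcal N_x:A\phi(x)=0\}$. Let $G_i(\phi)$ be the $i\times d$ Jacobian of $(A_1\phi,\dots,A_i\phi)$ at $x$. If the conclusion fails, there is a least $i\le q$ such that $\operatorname{rank}G_i(\phi)<i$ for all $\phi\in\mathcal N^0$.

Choose $\phi_0\in\mathcal N^0$ for which the first $i-1$ rows are independent. Then $G_i(\phi_0)$ has a left null vector $b$ with $b_i\ne0$, and a kernel $Y$ of dimension $d-i+1$. Put $A_b=\sum_{a\le i}b_aA_a$. Lemma 4.1, applied to $G_i(\phi_0+\epsilon\phi)$, shows that $(\partial_vA_b)|_x$ vanishes on $\mathcal N^0$ for all $v\in Y$. This functional therefore lies in the span of $A_1|_x,\dots,A_q|_x$.

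For $v\ne0$ it has order greater than $|J_i|$, by Lemma 4.2. So it does not lie in the span of $A_1|_x,\dots,A_i|_x$. Thus $Y$ injects into a quotient of dimension $q-i$. This gives $d+1\le q$, a contradiction. ∎

### 4.2 Signatures in general position

Let $I:W\to\mathbb R^c$ be analytic on an open set $W\subset M$. The *signature* of a solution $u$ is the map $\Sigma_u=I\circ z_u$.

**Proposition 4.1.** *Suppose that the restriction of $I$ to $\mathcal E\cap W$ is a submersion.*

*(i) The matrix $\nabla\Sigma_u$ has rank $\min(c,d)$ on an open dense set of the jets in $\mathcal E_{p+1}$ lying over $W$.*

*(ii) Let $d<c\le2d$, and let $u$ be an analytic solution whose signature is an immersion on a nonempty open set. There are a point $x_*$ in this set, an analytic family of solutions $u_\epsilon$ near $x_*$ with $u_0=u$, and points $x_\epsilon,\tilde x_\epsilon\to x_*$, such that $\Sigma_u(x_\epsilon)=\Sigma_{u_\epsilon}(\tilde x_\epsilon)$. This intersection is transversal for small $\epsilon\ne0$.*

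*Proof.* Let $I_a'=\sum_J(\partial I_a/\partial u_J)(z_u)\,\partial^J$ be the linearization of $I_a$. The tangent space of $\mathcal E$ at $z_u(x)$ is spanned by the columns of $T$ and the variations $\partial_\epsilon z_{u_\epsilon}(x)|_{\epsilon=0}$. Indeed, in the coordinates $z'$ the variations supply all the $u_J$ directions, and $T$ supplies the $x$ directions. Consequently, if some components $I_a$ vanish identically along $u$, then their functionals $I_a'|_x$ are linearly independent.

(i) Openness is clear. Suppose that on some open set of jets the maximal rank is $\rho<\min(c,d)$. Take an analytic solution $u$ through a jet of rank $\rho$ in that set. Locally $\Sigma_u$ has constant rank, so after a change of coordinates in $\mathbb R^c$ we have $I_c\circ z_u\equiv0$.

The reduced form $A$ of $I_c'$ is then nonzero. Choose $x$ where its leading symbol is nonzero, and choose $v\ne0$ in $\ker\nabla\Sigma_u(x)$. Lemma 4.1, applied to $\nabla\Sigma_{u_\epsilon}(x)$, gives $\partial_v(A\phi)(x)=0$ for every $\phi\in\mathcal N_x$. This contradicts Lemma 4.2.

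(ii) Choose local coordinates in $\mathbb R^c$ in which $\Sigma_u(x)=(x,0)$. Apply Lemma 4.3 to $A=(I'_{d+1},\dots,I'_c)$ to obtain $x_*$ and $\phi$. Let $u_\epsilon$ be a family with derivative $\phi$. The last $c-d$ components of $\Sigma_{u_\epsilon}$ have the form $\epsilon\,g(x,\epsilon)$, where $g$ is analytic and $g(\cdot,0)=A\phi$.

By the implicit function theorem, $g(\cdot,\epsilon)$ has a zero $\tilde x_\epsilon\to x_*$ at which its Jacobian has rank $c-d$. Let $x_\epsilon$ consist of the first $d$ components of $\Sigma_{u_\epsilon}(\tilde x_\epsilon)$. These points give the transversal intersection. ∎

The next lemma shows that the proposition applies to the invariants of every spurious algebra.

**Lemma 4.4.** *Let $\mathfrak h$ be spurious. Near each point of an open dense subset of $\mathcal E$, it has $c(\mathfrak h)$ invariants whose restriction to $\mathcal E$ is a submersion. If $c(\mathfrak h)\le d$, then $B_{\mathfrak h}$ has rank $D$ on an open dense subset of $\mathcal E_{p+1}$.*

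*Proof.* By analyticity, some $X\in\mathfrak h$ is transversal to $\mathcal E$ on an open dense subset. The flow of $X$ preserves $\dim\mathfrak h(z)$, because $[X,\mathfrak h]\subset\mathfrak h$.

If this dimension were below its maximum on all of $\mathcal E$, flowing along $X$ would make it so on an open subset of $M$. Analyticity rules that out. So the maximum is attained somewhere on $\mathcal E$, and hence on an open dense subset of $\mathcal E$. Where both properties hold, $\ker\nabla I=\mathfrak h(z)$ is transversal to $\mathcal E$. This proves the first claim.

At such points, $B_{\mathfrak h}$ has rank $D$ exactly when $\nabla\Sigma_u$ has rank $c(\mathfrak h)$. Proposition 4.1(i) gives the second claim. ∎

### 4.3 Testing one algebra

We say that solutions $u$ and $\tilde u$ *cross* in an open set $U_0$, for fields $X_1,\dots,X_r$, if the maps
$$
(x,\tau)\mapsto\exp\Big(\sum_a\tau_aX_a\Big)z_u(x)\qquad\text{and}\qquad\tilde x\mapsto z_{\tilde u}(\tilde x) \tag{4}
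$$
have a transversal intersection. We require $x$ and $\tilde x$ to be interior to $\mathcal X$, and the trajectory of the flow to stay in $U_0$. A crossing persists under small changes of $\theta$ and under $C^2$-small changes of the fields.

A crossing in $U$ refutes any Lie algebra containing the $X_a$. Otherwise both maps in (4) would locally take values in the hypersurface $\{\tilde\Delta=0\}$, which is invariant under the flows. They could not then be transversal.

**Lemma 4.5.** *Let $X_1,\dots,X_r$ span a spurious Lie algebra with $c\le2d$. Let $U_0\subset M$ be an open set that meets the prolongation of a complete family. Then $u_\theta$ and $u_{\tilde\theta}$ cross in $U_0$ for a nonempty open set of pairs $(\theta,\tilde\theta)$.*

*Proof.* It suffices to find one interior pair. By completeness, Lemma 4.4 and Proposition 4.1(i), there is an interior $(x_0,\theta)$ with prolongation in $U_0$ at which the signature has rank $\min(c,d)$. If $c\le d$, take $\tilde\theta=\theta$, $x=\tilde x=x_0$ and $\tau=0$.

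If $c>d$, apply Proposition 4.1(ii) to $u=u_\theta$ near $x_0$. The points $z_u(x_\epsilon)$ and $z_{u_\epsilon}(\tilde x_\epsilon)$ lie on one level set of $I$, and both tend to $z_*=z_u(x_*)$. For $(\tau,z)$ near $(0,z_*)$, the map $\tau\mapsto\exp(\sum\tau_aX_a)z$ is a submersion into the level set through $z$. So for small $\epsilon$ a small $\tau$ joins the two points.

There the $\tau$-derivatives in (4) span $\ker\nabla I$. The images of the $x$- and $\tilde x$-derivatives under $\nabla I$ span $\mathbb R^c$. Hence $u$ and $u_\epsilon$ cross.

This crossing depends on $u_\epsilon$ only through $j^{p+1}u_\epsilon(\tilde x_\epsilon)$. For small $\epsilon$, completeness shows that this is also the jet of some $u_{\tilde\theta}$ with $\tilde\theta$ near $\theta$. ∎

We can now prove the first main result.

**Theorem 4.1.** *Let $\mathfrak h$ be spurious and put $c=c(\mathfrak h)$. Fix a complete family and an open set $U$ containing its prolongation. Let $m_*\in\mathbb N\cup\{\infty\}$ be the least $m$ for which the first $m$ random solutions refute $\mathfrak h$.*

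*(i) If $c\le d$, then $m_*=1$ almost surely.*

*(ii) If $c\le2d$, there is $\gamma>0$ such that $\mathbb P(m_*>2m)\le(1-\gamma)^m$ for all $m$.*

*(iii) Both thresholds are sharp. For each $(x_0,\theta_0)$ in an open dense subset of $\mathcal X\times\Lambda$, replace $U$ by a small neighborhood of $z_{u_{\theta_0}}(x_0)$, and then $\mathcal X$ and $\Lambda$ by sufficiently small balls about $x_0$ and $\theta_0$. If $c>d$, then $m_*\ge2$. If $c>2d$, then $m_*=\infty$ almost surely.*

*Proof.* (i) By Lemma 4.4 and completeness, $\det(B_{\mathfrak h}B_{\mathfrak h}^\top)$ is a nonzero analytic function of $(x,\theta)$. For some $x$ it is therefore nonzero for almost every $\theta$, which violates (3).

(ii) By Lemma 4.5, each of the independent pairs $(\theta_{2i-1},\theta_{2i})$ gives a crossing with the same probability $\gamma>0$.

(iii) Let $c>d$. Choose $(x_0,\theta_0)$ in the open dense set given by Lemma 4.4 and Proposition 4.1(i), and take $U$ inside the domain of $I$. For small balls, $(x,\theta)\mapsto\Sigma_{u_\theta}(x)$ is a submersion. After reordering the invariants, the inverse function theorem shows that each compact set $\Sigma_{u_\theta}(\mathcal X)$ lies in a smooth hypersurface
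$$
w_c=g_\theta(w_1,\dots,w_d),\qquad w\in\mathbb R^c .
$$

We claim that finitely many solutions with disjoint signatures never refute $\mathfrak h$. Choose $\psi_0\in C^\infty(\mathbb R^c)$ equal to $w_c-g_{\theta_i}$ near the $i$th signature, for each $i$. Choose a smooth $\chi\ge0$ that vanishes exactly on the union of the signatures. By Sard's theorem, $\psi_0/\chi$ has a regular value $\eta$ on $\{\chi>0\}$.

The function $\psi=\psi_0-\eta\chi$ vanishes on the signatures, where $\nabla\psi=\nabla\psi_0\ne0$. At its other zeros, $\nabla\psi=\chi\nabla(\psi_0/\chi)\ne0$. Thus $\tilde\Delta=\psi\circ I$ satisfies Definition 2.2. This proves the claim, and in particular $m_*\ge2$.

Finally, the equation $\Sigma_{u_\theta}(x)=\Sigma_{u_{\tilde\theta}}(\tilde x)$ defines a manifold of dimension $2\dim\Lambda+2d-c$. If $c>2d$, its projection to $\Lambda\times\Lambda$ has measure zero. All the random signatures are then pairwise disjoint almost surely, and the claim gives $m_*=\infty$. ∎

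### 4.4 Recovering the symmetry algebra

The exceptional solutions in Theorem 4.1 depend on $\mathfrak h$, and there are usually uncountably many candidates. Discovery requires one data set that works for all of them.

**Theorem 4.2.** *Let $u$ be a faithful solution. For every Lie algebra $\mathfrak h\subset V$ with $c(\mathfrak h)\le d$, the following are equivalent:*

1. *$\mathfrak h$ consists of symmetries of the equation;*
2. *$\mathfrak h$ is compatible with $u$;*
3. *$\operatorname{rank}B_{\mathfrak h}<D$ everywhere along $u$.*

*In particular, if $\mathfrak g$ is a Lie algebra with $c(\mathfrak g)\le d$, then it is the greatest such $\mathfrak h$.*

*Suppose also that $u$ is analytic, and take $N>K^2/4$ independent uniform points of $\mathcal X$. Almost surely, for all $\mathfrak h$ simultaneously, condition 3 need only be checked at these points.*

*Proof.* We have seen that 1 implies 2 and that 2 implies 3. Under condition 3, the $D\times D$ minors of $B_{\mathfrak h}$ are elements of $\mathcal F$ that vanish along $u$. They therefore vanish on $\mathcal E_{p+1}$. By Lemma 4.4, $\mathfrak h$ is not spurious.

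The last claim is a dimension count in the spirit of [18]. The orthogonal projections $\Pi$ of rank $r$ on $V$ form a real algebraic set of dimension $r(K-r)\le K^2/4$. The rank condition at $x$ reads
$$
f(\Pi,x)=\det(TT^\top+L\Pi L^\top)=0,
$$
where $f$ is polynomial in $\Pi$ and analytic in $x$. Let $Z_i$ be the set of $\Pi$ that satisfy it at the first $i$ points, and let $Z$ be the set of those that satisfy it everywhere.

In each irreducible component of $Z_i$ not contained in $Z$, choose a point $\Pi\notin Z$. Almost surely $f(\Pi,x_{i+1})\ne0$ for all these finitely many choices. Each such component then meets $Z_{i+1}$ in a set of lower dimension. After more than $K^2/4$ steps no such component remains, so $Z_N=Z$. ∎

**Remark 2.** For generic data, the nullspace method needs $d\ge D-1$. To see this, let $d\le D-2$, and apply Lemma A.1 to the span of the minors of size $d+1$ of $[\,T\ \ X\,]$, $X\in V$. If $X$ is tangent to a generic prolonged solution, then this matrix has rank at most $d$ on all of $\mathcal E_{p+1}$. By Proposition 4.1(i) with $I=z'$, the matrix $T$ has rank $d$ on a dense set. So $X$ lies in its range there, and is tangent to $\mathcal E$. If $X$ were nonzero somewhere on $\mathcal E$, its $D-2$ local first integrals on $\mathcal E$ would violate Proposition 4.1(i). Hence the nullspace contains only fields that vanish on $\mathcal E$.

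In the range $d<c\le2d$, the difficulty is that rivals can accumulate at $\mathfrak g$, which is never refuted. We separate them from $\mathfrak g$ by magnifying the direction normal to the equation, as in the classical deformation to the normal cone. Use the coordinates $(z',y)$ on $M$, with $y=\Delta$, and let $R_\epsilon(z',y)=(z',\epsilon y)$. This map fixes $\mathcal E$ pointwise, and hence fixes all the data.

**Lemma 4.6.** *Let $\mathfrak h_j$ be rivals in a candidate set of level $c_0$, with orthonormal bases $X^j_a$. Put $\epsilon_j=\operatorname{dist}(\mathfrak h_j,\mathfrak g)$. Along a subsequence, the pullbacks $R_{\epsilon_j}^*X_a^j$ converge locally uniformly with all derivatives. Their limits $\hat X_a$ span a spurious Lie algebra $\hat{\mathfrak h}$ with $c(\hat{\mathfrak h})\le c_0$.*

*Proof.* Pass to a subsequence on which the dimension is constant and $\epsilon_j$, the bases and the structure constants converge. Write $X_a^j\to X_a$. Pullback preserves structure constants, so the limits $\hat X_a$ will span a Lie algebra. If $\epsilon_j\to\epsilon>0$, the $X_a$ span a rival, and its pullback by $R_\epsilon$ has the required properties.

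Suppose that $\epsilon_j\to0$, so that the $X_a$ span $\mathfrak g$. Write
$$
X_a^j=Y_a^j+\epsilon_jZ_a^j,\qquad Y_a^j\in\mathfrak g,\quad Z_a^j\in\mathfrak g^\perp .
$$
The coefficient matrix of the $Z_a^j$ has operator norm $1$. We may therefore assume that $Z_a^j\to Z_a$, with some $Z_a\ne0$.

If a field $X$ has $z'$-components $\alpha$, then
$$
R_\epsilon^*X=\alpha(z',\epsilon y)\cdot\partial_{z'}+\epsilon^{-1}X[\Delta](z',\epsilon y)\,\partial_y .
$$
For $Y\in\mathfrak g$ we have $Y[\Delta]=y\lambda_Y$, where $\lambda_Y$ is analytic and depends linearly on $Y$. Hence the pullbacks converge to
$$
\hat X_a=\alpha_a(z',0)\cdot\partial_{z'}+\big(y\,\lambda_{X_a}(z',0)+Z_a[\Delta](z',0)\big)\partial_y ,
$$
where $\alpha_a$ denotes the $z'$-components of $X_a$.

A nonzero $Z_a\in\mathfrak g^\perp$ is not a symmetry, so $\hat{\mathfrak h}$ is spurious. The $z'$-components show that $\dim\hat{\mathfrak h}(z)\ge\dim\mathfrak g(z)$ on $\mathcal E$. Thus $c(\hat{\mathfrak h})\le c_0$. ∎

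**Theorem 4.3.** *Let $\mathcal H$ be a candidate set of level $2d$. Fix a complete family and an open set $U$ containing its prolongation. Almost surely, finitely many random solutions refute every rival. From then on, $\mathfrak g$ is the unique compatible candidate of largest dimension.*

*Proof.* Almost surely the sequence $\theta_i$ is dense in $\Lambda$. Fix such a sequence, and suppose that for each $j$ some rival $\mathfrak h_j$ is compatible with the first $j$ solutions. Take the subsequence and the fields $\hat X_a$ of Lemma 4.6.

In the coordinates $(z',y)$, choose a box $U_0=\Omega_0\times(-\eta,\eta)\subset U$ about a data point. By Lemma 4.5 and density, two of the sampled solutions cross in $U_0$ for the fields $\hat X_a$. For large $j$ they also cross in $U_0$ for $R_{\epsilon_j}^*X^j_a$.

The diffeomorphism $R_{\epsilon_j}$ fixes both prolonged solutions. It maps $U_0$ into itself, since $\epsilon_j\le1$. So the same two solutions cross in $U$ for the fields $X_a^j$. They refute $\mathfrak h_j$ for all large $j$ in the subsequence, a contradiction. ∎

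## 5 Error analysis

We recall the following estimate [12]. Let $u\in C^{\ell+1}$ near the ball $\mathcal X$, and take quasi-uniform points with small fill distance $h$. GMLS of degree $\ell$, with stencil radius a sufficiently large fixed multiple of $h$, approximates $\partial^Ju$ with uniform error $O(h^{\ell+1-|J|})$ for $|J|\le\ell$. For general points, we apply it to a maximal $h$-separated subset.

**Theorem 5.1.** *Let $u$ be faithful, let $\mathcal H$ be a candidate set of level $d$, and fix $C_0>0$. Suppose that the errors in step 1 of Algorithm 1 are at most $C_0\delta$. If $\delta$ and the fill distance are small enough, then*
$$
\dim\tilde{\mathfrak g}=\dim\mathfrak g,\qquad \operatorname{dist}(\tilde{\mathfrak g},\mathfrak g)\le C\delta,
$$
*where $C$ does not depend on $\delta$ or on the points.*

*In particular, let $u\in C^{\ell+1}$ with $\ell>p$, and take $N$ independent uniform points. Use GMLS of degree $\ell$ and $\delta=(\log N/N)^{(\ell-p)/d}$. For large $N$, with probability at least $1-1/N$,*
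$$
\|\sin\boldsymbol\Theta\|_2=O\Big(\Big(\frac{\log N}{N}\Big)^{(\ell-p)/d}\Big).
$$

*Proof.* Since $u$ is faithful, $\|f\|=\max_{x\in\mathcal X}|f(j^{p+1}u(x))|$ is a norm on $\mathcal F$. For a given orthonormal basis, let $\mu(\mathfrak h)$ be the largest norm of a $D\times D$ minor of $B_{\mathfrak h}$. We claim that there is $\gamma>0$ such that
$$
\mu(\mathfrak h)\ge\gamma\operatorname{dist}(\mathfrak h,\mathfrak g) \tag{5}
$$
for all rivals and all orthonormal bases.

If not, take rivals with $\mu(\mathfrak h_j)/\epsilon_j\to0$ and apply Lemma 4.6. Passing to the coordinates $(z',y)$ does not change the minors, since the Jacobian determinant is $1$. In these coordinates the last row of $T$ is zero. Pulling back the fields by $R_{\epsilon_j}$ therefore divides the last row of $B_{\mathfrak h_j}$, and hence each minor, by $\epsilon_j$.

The divided minors tend to zero in the finite-dimensional space $\mathcal F$, and so at every point of $\mathcal E_{p+1}$. They also converge to the minors of $B_{\hat{\mathfrak h}}$. Thus $B_{\hat{\mathfrak h}}$ never has rank $D$, contrary to Lemma 4.4. This proves (5).

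The unit ball of $\mathcal F$ is equicontinuous along $u$. For small fill distance, every $f\in\mathcal F$ therefore satisfies $\|f\|\le2\max_i|f(j^{p+1}u(x_i))|$. The matrices $B_{\mathfrak h}$ are uniformly bounded along $u$, so each minor is at most a constant times $s_D(B_{\mathfrak h})$. Also $\|\tilde B_{\mathfrak h}-B_{\mathfrak h}\|_2=O(\delta)$, uniformly in $\mathfrak h$. Weyl's inequality and (5) now give
$$
\operatorname{res}(\mathfrak g)\le C_1\delta,\qquad
\operatorname{dist}(\mathfrak h,\mathfrak g)\le C_2\big(\operatorname{res}(\mathfrak h)+\delta\big)
\tag{6}
$$
for all candidates with $\dim\mathfrak h\ge\dim\mathfrak g$.

For small $\delta$, the algebra $\mathfrak g$ passes the threshold in step 3, so $\dim\tilde{\mathfrak g}\ge\dim\mathfrak g$. By (6), $\operatorname{dist}(\tilde{\mathfrak g},\mathfrak g)=O(\sqrt\delta)<1$, so the dimensions agree. Then $\operatorname{res}(\tilde{\mathfrak g})\le\operatorname{res}(\mathfrak g)$, and (6) gives the bound $C\delta$.

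For uniform points, a union bound over a covering of $\mathcal X$ shows that the fill distance is $O((\log N/N)^{1/d})$ with probability at least $1-1/N$. The GMLS estimate for $|J|\le p+1$ completes the proof. ∎

## 6 Examples

### 6.1 Heat equation

Consider $u_t=u_{xx}$ with the full second jet and the affine ansatz of [10], so that $d=2$, $D=8$ and $K=12$. The algebra $\mathfrak g$ is spanned by (2). Its first four generators move $t,x,u,u_x$ independently and fix the second derivatives. The last two have components $(u_{xx},u_{tx})$ and $(-2u_{xx},-3u_{tx})$ along $(u_{xx},u_{tx})$. So $\dim\mathfrak g(z)=6=D-d$ wherever $u_{xx}u_{tx}\ne0$.

Let $\lambda_1,\dots,\lambda_7$ be real and linearly independent over $\mathbb Q$, and put
$$
u(t,x)=\sum_{j=1}^7E_j,\qquad E_j=e^{\lambda_jx+\lambda_j^2t}.
$$
The variables $t,x,u,\partial_xu,\dots,\partial_x^6u$ are coordinates on $\mathcal E_3$, and $\mathcal F$ consists of polynomials in them. Along $u$, the last seven are related to the $E_j$ by an invertible Vandermonde matrix. Distinct monomials in the $E_j$ are distinct exponentials, so they are independent over the polynomials in $(t,x)$. Hence no nonzero polynomial on $\mathcal E_3$ vanishes along $u$, and $u$ is faithful on every ball.

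For the same reason, $\eta-\tau u_t-\xi u_x$ cannot vanish identically for a nonzero polynomial generator $\tau\partial_t+\xi\partial_x+\eta\partial_u$. The exact nullspace of [10] is therefore zero. By Theorem 4.2, the exact third-order jets of this solution at $37$ random points determine all of (2). From function values alone, Algorithm 1 converges at rate $(\log N/N)^{(\ell-2)/2}$.

### 6.2 Nonlinear equations

For evolution equations in $(t,x)$, take $z=(t,x,u,u_t,u_x,\dots,\partial_x^pu)$, so that $D=p+4$. Let $V$ consist of the generators $\tau(t)\partial_t+\xi\partial_x+\eta\partial_u$ with coefficients of degree at most two. Their prolongations are vector fields in $z$.

The symmetry algebras below are classical [8]. In each case, the components of the generators along $t,x,u,u_x,u_{xx}$ are independent at points with $t=x=0$ and $uu_xu_{xx}\ne0$. So $c=D-\dim\mathfrak g$.

| Equation | Generators besides $\partial_t,\partial_x$ | $c$ |
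|---|---|---|
| Burgers, $u_t+uu_x=u_{xx}$ | $t\partial_x+\partial_u$; $2t\partial_t+x\partial_x-u\partial_u$; $t^2\partial_t+tx\partial_x+(x-tu)\partial_u$ | 1 |
| Porous medium, $u_t=(uu_x)_x$, $u>0$ | $2t\partial_t+x\partial_x$; $t\partial_t-u\partial_u$ | 2 |
| Korteweg–de Vries, $u_t+uu_x+u_{xxx}=0$ | $t\partial_x+\partial_u$; $3t\partial_t+x\partial_x-2u\partial_u$ | 3 |
| Fisher, $u_t=u_{xx}+u(1-u)$ | none | 4 |
| Kuramoto–Sivashinsky, $u_t+uu_x+u_{xx}+u_{xxxx}=0$ | $t\partial_x+\partial_u$ | 5 |

The first two algebras are recovered from one generic solution, and the next two from finitely many random solutions. The last lies beyond both thresholds. By Theorem 4.1(iii), finitely many random local solutions of a fourth-order evolution equation fit a Galilean-invariant equation even when the true equation is not Galilean invariant. If each observation carries one continuous parameter, then $d=3$ and finitely many observations again suffice.

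The minimal surface equation is an example of case (a). Rigid motions and dilations have seven-dimensional orbits through its non-umbilic second-order jets, and $D=8$. So one generic solution determines its affine symmetries.

### 6.3 Wave equation

Assumption 2.1 cannot be omitted. Write the wave equation in light-cone coordinates as $u_{xy}=0$, and let
$$
\mathfrak h=\operatorname{span}\{\partial_y,\ \partial_u,\ x\partial_u,\ y\partial_u,\ xy\partial_u,\ y^2\partial_u\}.
$$
This Lie algebra is spurious, because $xy\partial_u$ is not a symmetry. Its invariants on the second jet space are $x$ and $u_{xx}$, so $c=d=2$. Yet every solution $f(x)+g(y)$ satisfies the $\mathfrak h$-invariant equation $u_{xx}=f''(x)$. No single solution refutes $\mathfrak h$. The two invariants are constant along one family of characteristics, which is the mechanism of Darboux integrability [1].

## 7 Summary and discussion

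A solution with no symmetry can still determine the symmetries of its equation. If the algebra has at most $d$ invariants, the information is contained in the rank of the pointwise matrices already computed in [10]. With up to $2d$ invariants, it is contained in the intersections of the signatures of different solutions. Beyond $2d$, the signatures of random local solutions are disjoint, and any conclusion from finitely many of them rests on further assumptions, such as a model class or a smoothness bound.

The results have several limits. They do not cover systems, first-order equations or hyperbolic equations in two variables. The lower bounds in Theorem 4.1 are local, and one solution on a large domain may play the role of several local ones. Theorem 4.3 gives no explicit number of solutions. Finally, Algorithm 1 requires a nonconvex minimization over Lie algebras. We have proved that its output converges, but have not studied its cost or tested it numerically.

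## Appendix A. Generic solutions are faithful

The proof below is the generalized Wronskian argument of differential algebra [9, Chapter II], combined with the fact that (1) has no first integrals.

**Lemma A.1.** *Let $f_1,\dots,f_n$ be linearly independent analytic functions on $\mathcal E_{p+1}$. There are $k$ and a nonzero analytic function $\omega$ on $\mathcal E_k$ with the following property. If a $C^k$ solution satisfies $\omega(j^ku(x))\ne0$ at one point, then the $f_a$ are linearly independent along $u$.*

*Proof.* Let $\mathbb K$ be the field of quotients of analytic functions on the connected manifolds $\mathcal E_k$, $k\ge p$. The total derivatives $\mathcal D_1,\dots,\mathcal D_d$ are commuting derivations of $\mathbb K$.

We first show that their common kernel is $\mathbb R$. If $g\in\mathbb K$ depends on some coordinate $u_J$, choose such a $J$ with $j_2$ maximal. Then $u_{J+e_2}$ is also a coordinate, and
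$$
\frac{\partial(\mathcal D_2g)}{\partial u_{J+e_2}}=\frac{\partial g}{\partial u_J}\ne0 .
$$
So an element of the common kernel depends only on $x$, and is therefore constant.

Now consider the subspace of vectors $b\in\mathbb K^n$ with $\sum_ab_a\mathcal D^Jf_a=0$ for all $J$. Differentiating these relations shows that it is stable under each $\mathcal D_i$. If it is nonzero, choose a nonzero element with minimal support, and normalize one entry to $1$. Each $\mathcal D_ib$ has smaller support, and so vanishes. Then $b\in\mathbb R^n$, contrary to the independence of the $f_a$.

The vectors $(\mathcal D^Jf_a)_a$ therefore span $\mathbb K^n$, and some determinant $\omega=\det(\mathcal D^{J_b}f_a)_{a,b}$ is nonzero. A linear relation among the $f_a$ along $u$ would force $\omega$ to vanish identically along $u$. ∎
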